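# No alphabet can replace another: genetic algorithms with power of 2 cardinality alphabets under arbitrary one-to-one codings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare genetic algorithms (GAs) that search the same space of $N$ points with alphabets of different cardinalities $K$ and $K'$, both powers of 2. For every one-to-one $K'$-ary coding we construct a function that the $K$-ary GA optimizes in time polynomial in $\log N$, and on which the $K'$-ary GA needs $N^{1-o(1)}$ evaluations. This holds whatever the population size, crossover rate and schedule of mutation rates of the latter, and whichever alphabet is the larger. The exponent is that of blind sampling and cannot be improved. A stretched exponential gap remains when the $K$-ary GA is held to the customary mutation rate. The gap disappears if redundant codings are allowed.

*Keywords:* Genetic algorithm; Higher cardinality; Representation; Run-time lower bounds

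## 1. Introduction

A genetic algorithm (GA) searches a finite space by applying selection, crossover and mutation to a population of strings. Its user must first choose an alphabet and a coding, that is, an assignment of strings to solutions. A space of $N=2^\ell$ solutions can be written with $\ell$ bits, with $\ell/2$ digits of cardinality 4, and so on. Each alphabet admits $N!$ one-to-one codings.

The classical advice is the principle of minimal alphabets (Goldberg, 1989), which favors binary strings because they carry the most schemata. Antonisse (1989) counted schemata differently and reached the opposite conclusion, and many practitioners have preferred larger alphabets (Davis, 1991).

Aytug et al. (1996) approached the question through the Markov chain model of Nix and Vose (1992). They bounded the run time for each power of 2 cardinality and found that, in these bounds, a change of alphabet can be offset by a change of mutation rate. The bounds were later tightened (Aytug and Koehler, 2000; Greenhalgh and Marshall, 2000). The model was extended to all cardinalities (Koehler et al., 1997) and used to compare them (Rees and Koehler, 1997). Run-time bounds over larger alphabets are now known for particular algorithms and benchmarks (Doerr et al., 2018; Krejca and Witt, 2026).

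Other work suggests that cardinality is immaterial. Averaged over all functions, search methods that never repeat a point perform equally well (Wolpert and Macready, 1997). A change of coding can make a deceptive function easy (Liepins and Vose, 1990). Fogel and Ghozeil (1997) showed that any two one-to-one representations support equivalent algorithms, but their argument transports the operators along with the strings, so the new algorithm is generally not a standard GA. None of this tells us whether a standard GA over one alphabet, with the best coding and the best parameters, can solve the problems that a standard GA over another alphabet solves quickly.

In this paper we prove that it cannot. For any two different power of 2 cardinalities, even 2 and 4, and in either direction, every one-to-one recoding turns some easy problem into one on which no parameter setting improves on blind sampling by more than a factor $N^{o(1)}$. As general statements about run time, the principle of minimal alphabets and its converse are therefore both false. We know of no earlier superpolynomial separation between alphabets that holds for all codings.

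Paths lined with traps have been used to separate algorithms under one fixed coding (Jansen et al., 2005; Doerr et al., 2008), and we take that idea from them. The difficulty here is that the rival coding is an arbitrary bijection and that one function must defeat all parameter settings. We also use drift arguments in the manner of Hajek (1982) and the induction behind the local lemma of Erdős and Lovász (1975).

Section 2 gives notation and four preliminary lemmas. Section 3 proves the separations and shows that redundancy removes them. Section 4 summarizes the results and their limits.

## 2. Notation

Let

- $S$ be a search space with $N=2^\ell$ points,
- $f:S\to(0,\infty)$ be the function to be maximized,
- $K,K'\ge2$ be different powers of 2 whose binary logarithms divide $\ell$,
- $\gamma=\ell/\log_2K$ and $\gamma'=\ell/\log_2K'$ be the string lengths,
- $d$ and $d'$ be the Hamming distances on $S$ under a $K$-ary and a $K'$-ary coding,
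- $\Gamma(x)=\{y:d(x,y)\le1\}$ and $\Gamma'(x)=\{y:d'(x,y)\le1\}$,
- $\Delta=(K-1)\gamma$ and $\Delta'=(K'-1)\gamma'$ be the numbers of $K$-neighbors and $K'$-neighbors (points at distance 1) of a point,
- $n$, $\chi$ and $\mu$ be the population size, crossover rate and mutation rate, and
- $\oplus$ be bitwise exclusive or.

Until Theorem 3.3, a coding is a bijection between the strings and $S$. We fix $K$ and $K'$ and let $\ell$ be large. All asymptotic estimates are uniform in the codings, the points concerned and the parameters of the $K'$-ary GA.

The quantity $(2^j-1)/j$ grows by a factor of at least $3/2$ when $j$ increases by one. Hence

$$\Delta'\le\tfrac23\Delta\ \text{ if }K'<K,\qquad \Delta\le\tfrac23\Delta'\ \text{ if }K'>K. \tag{1}$$

We assume no other relation between the two codings.

### 2.1. Preliminaries

We study the GA of Aytug et al. (1996), started from $n$ independent uniform strings. Each member of the next generation is produced independently. Two parents are drawn with probabilities proportional to $f$ and undergo one-point crossover with probability $\chi$. One offspring is kept, and each of its digits is replaced with probability $\mu$ by a uniformly chosen different symbol. A generation costs $n$ evaluations. For cardinality $K$ we allow $0<\mu\le(K-1)/K$, and likewise for $K'$. The largest rate gives blind sampling.

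Aytug et al. (1996) showed that a $K$-ary GA with rate $\mu_K\ge(K-1)\mu_2^{\log_2K}$ has a worst-case guarantee at least as good as that of a binary GA with rate $\mu_2$. These guarantees cover all functions, so they are exponential in $\ell$ and do not distinguish the problems that either GA solves quickly.

We specify a function by a ranking, that is, a bijection $\mathrm{rank}:S\to\{1,\dots,N\}$, and put $f=N^{3\,\mathrm{rank}}$. The associated *chain* starts at the fittest of $n$ uniform samples and moves from $x$ to the fittest of $n$ independent mutants of $x$. This is the $(1,n)$ evolutionary algorithm.

**Lemma 2.1.** *If $nt\le N$, the first $t$ generations of the GA can be coupled to equal the samples of the chain, except with probability $2/N$.*

**Proof.** A selected parent differs from the fittest point of its generation with probability at most $n/N^3$. There are at most $2nt$ selections. Crossing a string with itself returns that string. □

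**Lemma 2.2.** *Let $p$ be a positive distribution on $S$, and let $P$ be the law of the fittest of $n$ independent samples from $p$. Then $P\le np$, and the following hold.*

*(a) If $y$ is less fit than every point of $U$, then $P(y)\le p(y)P(U)/p(U)$.*

*(b) Suppose that every point of $T$ is fitter than every point outside $T$, and that $V\ge0$ is nonincreasing in fitness on $T$. Then*

$$P(T)\ge p(T),\qquad E_P[V\mid T]\le E_p[V\mid T],\qquad E_PV\le E_pV/p(T).$$

**Proof.** List the points in order of fitness and assign them consecutive subintervals of $[0,1]$ of lengths $p(y)$. Then $P(y)/p(y)$ is the average of $nu^{n-1}$ over the interval of $y$. It is at most $n$ and is nondecreasing in fitness. This gives (a) and the first two parts of (b). For the third, apply the second part on $T$ and apply (a) outside $T$. □

Two distinct points $y,z$ *clash* if $\Gamma(y)\cap\Gamma'(z)$ or $\Gamma'(y)\cap\Gamma(z)$ has more than $\ell^{2/3}$ points. A *walk* is a sequence of points in which consecutive points are $K$-neighbors.

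**Lemma 2.3.** *(a) Each point clashes with $O(\ell^{1/3})$ points.*

*(b) At most $(2kK)^k\gamma^{\lfloor k/2\rfloor}$ walks of $k$ steps join two given points.*

**Proof.** (a) The sets $\Gamma(y)$ of two different points share at most $K$ points. If $k$ of these sets each contain more than $\ell^{2/3}$ points of $\Gamma'(z)$, then $\Delta'+1\ge k\ell^{2/3}-Kk^2$. This fails for $k=\lceil2\Delta'\ell^{-2/3}\rceil$. The other kind of clash is symmetric.

(b) The endpoints differ in at most $k$ positions. Any other position used by the walk is used at least twice, so there are at most $\lfloor k/2\rfloor$ of them. Once these are listed, each step has at most $2kK$ possibilities. □

The *$w$-funnel* is the ranking in which points nearer to $w$ in the distance $d$ are fitter. Ties are broken by a fixed order on the $K$-ary strings $x\oplus w$. Given $n$, $\mu$, a set $B$ and a number $k$, call $w$ *safe* if the $K$-ary chain on the $w$-funnel samples a point of $B$ in its first $k$ evaluations with probability at most $1/\ell$.

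**Lemma 2.4.** *At most $k\ell|B|$ points are unsafe.*

**Proof.** The samples for $w$ are distributed as those for the zero string, translated by $w$. So the probability that a given sample lies in $B$, summed over $w$, equals $|B|$. Apply Markov's inequality. □

## 3. Derivation of the bounds for $K\ne K'$

Theorem 3.1 is the main result. Lemma 3.1 supplies a path that the $K$-ary GA can follow, and Lemmas 3.2 and 3.3 show that the $K'$-ary GA gains almost nothing from it. Theorem 3.2 treats the customary mutation rate, and Theorem 3.3 treats redundant codings.

**Theorem 3.1.** *Fix $\eta>0$ and let $\ell$ be sufficiently large. For every $K$-ary coding and every $K'$-ary coding of $S$ there is a function $f$ with a unique maximum such that the following hold.*

*(a) The $K$-ary GA with $\mu=\ell^{-5}$, any $2\le n\le\ell$ and any $\chi$ finds the maximum within $\ell^7$ evaluations with probability $1-O(1/\ell)$.*

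*(b) For all $n$, $\chi$, $\mu$ and $t$, the $K'$-ary GA finds the maximum in its first $t$ generations with probability at most*

$$nt/N^{1-\eta}.$$

*This remains true if $\mu$ is reset in each generation by any rule that depends on $f$ and on the history of the run.*

**Proof.** A funnel will lead the $K$-ary GA to a path that ends at the maximum. The $K$-neighbors of the path form a moat of low fitness. Beyond the moat lies a large region of high fitness that slopes away from the maximum. A larger alphabet has too many neighbors to stay within the moat. A smaller alphabet needs double mutations to follow the path, and almost all double mutations cross the moat.

Fix a small $\varepsilon\in(0,1/8)$. In $N^{O(\varepsilon)}$ the implied constant depends only on $K'$. Other constants may depend on $K$, $K'$ and $\varepsilon$.

Choose any point $z_0$ and put

$$D(x)=d'(x,z_0),\qquad c(x)=K'\bigl(1-D(x)/\gamma'\bigr)-1,\qquad B=\{x:c(x)\ge\varepsilon\}.$$

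Hoeffding's inequality gives $|B|/N=e^{-\Omega(\ell)}$. In this proof, safe means safe for $B$, $k=\ell^7$, $\mu=\ell^{-5}$ and every $2\le n\le\ell$. By Lemma 2.4, at most $e^{-2\alpha\ell}N$ points are unsafe, for some constant $\alpha>0$.

**Lemma 3.1.** *There are a constant $G$ and a walk $z_0,\dots,z_m$ of distinct points, with $m=O(\ell)$ and $z_m$ safe, such that $Z=\{z_0,\dots,z_m\}$ and $H=\bigcup_i\Gamma(z_i)$ have the following properties.*

*(a) Each $d'$-ball of radius 2 meets at most 16 of the sets $\Gamma(z_i)$.*

*(b) If $K'>K$, each $z_i$ has at least $\Delta'/4$ $K'$-neighbors outside $H$.*

*(c) If $K'<K$, each component of $Z$ under $K'$-adjacency has at most $G$ points.*

**Proof.** Run the simple random walk from $z_0$ for $m=J\gamma$ steps, where $J$ is a large integer. Its eigenvalues are $1-Kk/\Delta$, with multiplicities $\binom\gamma k(K-1)^k$, and its eigenvectors are characters. The $m$-th powers of the nonnegative eigenvalues sum to at most $(1+Ke^{-J})^\gamma$. The negative eigenvalues mirror the positive ones if $K=2$, and have modulus at most $1/3$ otherwise. Hence

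$$\Pr\{z_m=y\}\le2(1+Ke^{-J})^\gamma/N$$

for every $y$. Fix $J$ so that $z_m$ is unsafe with probability at most $e^{-\alpha\ell}$.

Call $y$ and $z$ *close* if some points of $\Gamma(y)$ and $\Gamma(z)$ are within $d'$-distance 4. Each point is close to $O(\ell^6)$ points. For $G\ge16$, call step $j$ *bad* if one of the following occurs.

1. $z_j$ is close to $z_i$ for some $i\le j-16$.
2. $z_j$ equals or clashes with $z_i$ for some $j-16<i<j$.
3. $z_j$ is a $K'$-neighbor of $z_i$ for some $j-16<i\le j-2$.
4. $K'<K$, $j\ge G$, and each of the last $G$ steps joins two $K'$-neighbors.

Condition on the walk up to time $\max(0,j-G)$. By Lemma 2.3(b), sixteen steps reach a given point with probability $O(\ell^{-8})$, so event 1 has probability $O(1/\ell)$. Event 2 has probability $O(\ell^{-2/3})$ by Lemma 2.3(a). A walk of between 2 and 15 steps reaches a given point other than its start with probability $O(\ell^{-2})$. For two steps this holds because distinct points have at most $K$ common neighbors, and otherwise it follows from Lemma 2.3(b). So event 3 has probability $O(1/\ell)$. By (1), event 4 has probability at most $(2/3)^G$. Thus step $j$ is bad with conditional probability at most $\theta=2(2/3)^G$.

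Choose $G$ so that $4\theta G\le1$ and $(1-2\theta)^m>e^{-\alpha\ell}$. Let $g_j$ be the probability that no step up to $j$ is bad, with $g_j=1$ for $j\le0$. Then $g_j\ge g_{j-1}-\theta g_{j-G}$. It follows by induction that $g_j\ge(1-2\theta)g_{j-1}$, because the earlier instances give $g_{j-1}\ge g_{j-G}/2$. So $g_m>e^{-\alpha\ell}$, and some walk has a safe end and no bad step.

The points of this walk are distinct. If $\Gamma(z_i)$ and $\Gamma(z_j)$ meet the same $d'$-ball of radius 2, then $z_i$ and $z_j$ are close, so $|i-j|<16$. This gives (a). Since there are no clashes at these index distances, $z_i$ has at most $\Delta+30\ell^{2/3}$ $K'$-neighbors in $H$, and (1) gives (b). Only consecutive points of the walk can be $K'$-neighbors, so the absence of event 4 gives (c). □

*The function.* Call a point *crowded* if it has more than $\sqrt\ell$ $K'$-neighbors in $H$. Rank the points in the following classes, from least fit to fittest, breaking unspecified ties arbitrarily.

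1. The set $C$ of crowded points in $B\setminus Z$.
2. The moat $M=(B\cap H)\setminus(Z\cup C)$.
3. The points outside $B\cup Z$, in the order of the $z_m$-funnel.
4. The points $z_m,z_{m-1},\dots,z_1$, in this order.
5. The trap $T=B\setminus(H\cup C)$, in order of increasing $D$.
6. The point $z_0$.

Every point $x$ has $O(\sqrt\ell)$ crowded $K'$-neighbors. Indeed, $O(\ell)$ points of $H$ lie within $d'$-distance 2 of $x$, and each of them other than $x$ is adjacent to at most $K'$ neighbors of $x$. Also $|C|\le|H|\Delta'/\sqrt\ell$. Consequently

$$|H\cup C|=O(\ell^{5/2}),\qquad |\{y\in H\cup C:d'(x,y)=2\}|=O(\ell^{3/2}). \tag{2}$$

*Proof of (a).* Consider the first $\ell^7$ evaluations of the $K$-ary chain. The probability that some mutation changes two or more digits is at most $\ell^7(\mu\gamma)^2\le1/\ell$. The same bound holds for the event that some generation contains no copy of its parent. Until it samples a point of $B\cup Z$, the chain behaves as on the $z_m$-funnel. Since $z_m$ is safe, the probability that it samples $B$ no later than the generation in which it first samples $Z$ is at most $1/\ell$.

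Outside these three events, the chain never increases its distance to $z_m$ before reaching $Z$. Afterwards it samples only points of $H$, so it stays on $Z$ and its index never increases. In each generation a specified $K$-neighbor gives a step of progress, and this neighbor is sampled with probability at least $n\mu/(2K)$. The number of such generations dominates a binomial variable of mean $\Omega(\ell^2)$, while $\gamma+m=O(\ell)$ steps suffice. Lemma 2.1 now gives (a).

*Proof of (b).* Demote $z_0$ to the rank just above $z_1$. This changes nothing until $z_0$ is first sampled, and it makes $T$ the top class. From now on, neighbors and distances refer to the $K'$-ary coding.

Let $x$ be the state of the chain, $p$ the law of one mutant and $P$ the law of the next state. Let $r$ be the number of mutated digits, and put

$$\nu=\mu\gamma',\qquad\rho=1-\mu K'/(K'-1).$$

Mutation keeps each digit with probability $\rho$ and otherwise redraws it uniformly. So $c$ has mean $\rho c(x)$ and variance $O(1/\ell)$ under $p$.

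For $0\le a\le1$ define

$$v_a(x)=\bigl(1+a(K'-1)\bigr)^{\gamma'-D(x)}(1-a)^{D(x)}.$$

A calculation digit by digit gives

$$v_a(x)\le e^{a\gamma'c(x)},\qquad E_pv_a=v_{a\rho}(x),\qquad Np(z_0)=v_\rho(x). \tag{3}$$

With $\beta=\varepsilon^2\gamma'$ and $L=K'/\varepsilon$, put

$$v(x)=\int_\varepsilon^{1-\varepsilon}v_a(x)\,a^{-\beta-1}\,da.$$

The weight $a^{-\beta-1}$ lies between 1 and $N^{O(\varepsilon)}$ on this interval.

**Lemma 3.2.** *(a) $v$ is a decreasing function of $D$, and $v(y)\le L^{d'(x,y)}v(x)$.*

*(b) $E_pv\le e^{-\varepsilon^2\nu}v(x)+N^{O(\varepsilon)}$.*

*(c) $p(r\ge2)\ge\min(1,\nu^2)/8$ and $E_p[v\mid r\ge2]\le8e^Lv(x)+N^{O(\varepsilon)}$.*

*(d) $v_a(x)\le N^{O(\varepsilon)}(1+v(x))$ for all $0\le a\le1$.*

**Proof.** (a) The ratio of the two bases in $v_a$ lies between 1 and $L$ when $a\le1-\varepsilon$.

(b) By (3), $E_pv=\int_\varepsilon^{1-\varepsilon}v_{a\rho}(x)a^{-\beta-1}da$. The range $a\rho<\varepsilon$ contributes at most $N^{O(\varepsilon)}$. On the remaining range, taking $a\rho$ as the variable gives at most $\rho^\beta v(x)\le e^{-\varepsilon^2\nu}v(x)$.

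(c) For $\nu\le1$ we have $p(r=2)\ge\nu^2/8$ and $p(r=k)\le\nu^k/k!$, and (a) gives the claim. For $\nu\ge1$, monotonicity in $\mu$ gives $p(r\ge2)\ge1/8$, and we use (b).

(d) For $a\le2\varepsilon$ use (3). Otherwise, for $1-2\varepsilon\le s\le1-\varepsilon$, we have $sa\in[\varepsilon,1-\varepsilon]$ and $v_{sa}\ge s^{\gamma'}v_a$. Hence $v\ge2\varepsilon^2(1-2\varepsilon)^{\gamma'}v_a$. □

We now increase $v$ by constant factors near the path. Let $A=32e^L$. Put $V=Av$ on $M$, $V=A^3L^Gv$ on $C$, and $V=v$ outside $M\cup C\cup Z$. On $Z$, put $V=A^2v$ if $K'>K$. If $K'<K$, let $V(z)$ be $A^2$ times the maximum of $v$ over the component of $z$ in Lemma 3.1(c). In both cases $A^2v\le V\le A^2L^Gv$ on $Z$. The function $V$ does not depend on $n$ or $\mu$.

**Lemma 3.3.** *There is a constant $\kappa>0$ such that, whenever $\rho c(x)>2\varepsilon$,*

$$E_PV\le\bigl(1-\kappa\min(1,\nu^2)\bigr)V(x)+N^{O(\varepsilon)}.$$

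**Proof.** Choose a constant $\nu_0$ such that $4A^3L^Ge^{-\varepsilon^2\nu_0}\le1$ and such that $p(r\le1)\le1/4$ for $\nu\ge\nu_0$.

*Case 1.* $\nu\ge\nu_0$.

Chebyshev's inequality gives $p(B)=1-o(1)$. Since $p(y)$ is a nonincreasing function of $d'(x,y)$, it is $O(\ell^{-2})$ at distance 2 and $O(\ell^{-3})$ at greater distances. By (2), $p(T)\ge2/3$. Lemmas 2.2(b) and 3.2(b) give

$$E_PV\le2A^3L^GE_pv\le V(x)/2+N^{O(\varepsilon)}.$$

In the other two cases $\nu<\nu_0$, and we use the estimate

$$\sum_{y\notin T,\ d'(x,y)\ge2}p(y)L^{d'(x,y)}=o(\nu^2). \tag{4}$$

To prove it, note that $c(x)>2\varepsilon$, so $B$ contains the ball of radius $\varepsilon\gamma'/K'$ about $x$. By (2), for each fixed $k\ge2$, only a fraction $o(1)$ of the sphere of radius $k$ lies outside $T$. This sphere contributes at most $(\nu L)^k/k!$ times that fraction. Dominated convergence gives (4).

*Case 2.* $\nu<\nu_0$ and $x\in T$.

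The point $x$ is not crowded, so only $O(\sqrt\ell)$ of its neighbors lie outside $T$. Each has probability at most $\nu/\Delta'$. Together with (4) and Lemma 3.2, this gives

$$p(T)=1-o(\nu),\qquad E_pV\le\bigl(e^{-\varepsilon^2\nu}+o(\nu)\bigr)V(x)+N^{O(\varepsilon)}.$$

Lemma 2.2(b) gives the claim.

*Case 3.* $\nu<\nu_0$ and $x\in M\cup Z\cup C$.

Let $U$ consist of $T$ together with the neighbors of $x$ in $M$ if $x\in Z$, and together with the neighbors of $x$ in $M\cup Z$ if $x\in C$. If $x\in M$, let $U=T$. Put $u=P(U)$. By (4) and Lemma 3.2(c),

$$u\ge P(T)\ge p(T)\ge p(T,\ r\ge2)\ge\tfrac12p(r\ge2)=\Omega(\nu^2). \tag{5}$$

Every neighbor $y\in U$ has $V(y)\le LV(x)/A\le V(x)/2$. Also

$$E_p[v\mid T,\ r\ge2]\le16e^Lv(x)+N^{O(\varepsilon)}\le V(x)/2+N^{O(\varepsilon)}.$$

By Lemma 2.2(b), the moves into $U$ therefore contribute at most $-uV(x)/2+N^{O(\varepsilon)}$ to $E_PV-V(x)$. In view of (5), it suffices to show that all other moves contribute at most $o(u)V(x)$.

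For $y\notin T$, Lemma 2.2(a) gives $P(y)\le u\,p(y)/p(T)$. Since $V/v$ is bounded, (4) and (5) take care of the points at distance at least 2. Every neighbor has $V(y)=O(V(x))$, and those outside $U$ are handled by Lemma 2.2(a) as follows.

- If $x\in M$, it is not crowded. It has $O(\sqrt\ell)$ neighbors outside $T$, and each has $P(y)\le2u/\Delta'$.
- If $x\in Z\cup C$, all but $O(\sqrt\ell)$ of its neighbors lie in $T\cup M$. These belong to $U$ and are fitter than every point of $C$. So each of the $O(\sqrt\ell)$ neighbors in $C$ has $P(y)\le2u/\Delta'$.
- There remain at most 16 neighbors $y\in Z$ of a point $x\in Z$. If $K'<K$, then $V(y)=V(x)$, so they contribute nothing. If $K'>K$, Lemma 3.1(b) shows that $x$ has at least $\Delta'/5$ neighbors in $T$, so $P(y)\le5u/\Delta'$.

This proves the lemma. □

We next establish, for states with $D(x)\ge2$, the inequality

$$E_PV+N^{1-O(\varepsilon)}p(z_0)\le V(x)+N^{O(\varepsilon)}. \tag{6}$$

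When $n>e^{3\varepsilon\gamma'}$ we need it, and prove it, only for $x\in T$.

Suppose first that $\rho c(x)>2\varepsilon$. If $\nu<1$, then $p(z_0)$ is at most $3\nu^2$ times its value at mutation rate $1/\gamma'$, because $D(x)\ge2$. So for every $\nu$, (3) and Lemma 3.2(d) give

$$p(z_0)\le\min(1,\nu^2)\,N^{-1+O(\varepsilon)}\,(1+V(x)).$$

Lemma 3.3 now gives (6).

Suppose next that $\rho c(x)\le2\varepsilon$. By (3), both $E_pV$ and $Np(z_0)$ are at most $N^{O(\varepsilon)}$. If $n\le e^{3\varepsilon\gamma'}$, then $P\le np$ gives (6). For larger $n$, (6) follows from Lemma 2.2(b) and the bound

$$p(T)\ge\tfrac12e^{-2\varepsilon\gamma'}\qquad\text{for all }x\in T\text{ and all }\mu. \tag{7}$$

If $\mu\le\varepsilon$, the probability of copying $x$ already gives (7). If $\mu>\varepsilon$, modify mutation so that a redrawn digit agrees with $z_0$ with probability $(1+2\varepsilon)/K'$, the other symbols being equally likely. The resulting law satisfies $p^+\le e^{2\varepsilon\gamma'}p$. Under $p^+$ the mean of $c$ is $\rho c(x)+2\varepsilon(1-\rho)\ge\varepsilon+\varepsilon^2$, and every point has probability at most $(1-\varepsilon/4)^{\gamma'}$. Chebyshev's inequality and (2) give $p^+(T)=1-o(1)$, which proves (7).

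Regard the initial generation as a step with $\rho=0$ from a point of $T$ with $c\le2\varepsilon$. Such a point exists by (2), and it has $V\le N^{O(\varepsilon)}$. Stop the chain when $D\le1$. At such a state $V\ge N^{1-O(\varepsilon)}$, by Lemma 3.2(a) and (d) and the identity $v_1(z_0)=N$. If $n>e^{3\varepsilon\gamma'}$, also stop the chain when it leaves $T$. By (7) this has probability at most $N^{-2}$ per step.

Summing (6) over the first $t$ steps of the stopped chain gives

$$\Pr\{\text{the chain stops with }D\le1\}+E\sum p(z_0)\le tN^{-1+O(\varepsilon)}.$$

A step samples $z_0$ with probability at most $np(z_0)$. So the chain samples $z_0$ in $t$ generations with probability at most $ntN^{-1+O(\varepsilon)}$. Since (6) holds for every $\mu$ with the same $V$, the rate may vary in any way. We may assume $nt\le N$. Lemma 2.1 and a sufficiently small choice of $\varepsilon$ complete the proof. □

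Theorem 3.1 can be restated for a single class of problems. Fix the $K$-ary coding, and let $\mathcal F$ be the class of all functions with property (a). A user of the other alphabet may choose a coding with full knowledge of $\mathcal F$, and may then tune the parameters separately for each $f\in\mathcal F$. On some member of $\mathcal F$, confidence $\delta$ still requires $\delta N^{1-\eta}$ evaluations. Blind sampling attains this confidence with $\lceil N\ln(1/(1-\delta))\rceil$ evaluations, so the exponent is optimal.

The successful GA in Theorem 3.1 uses a very small mutation rate. We next ask whether a separation remains when it must use the customary rate $1/\gamma$. It then crosses the moat often, so the trap has to be sparse.

**Theorem 3.2.** *Let $\ell$ be sufficiently large. For every $K$-ary coding and every $K'$-ary coding of $S$ there is a function $f$ with a unique maximum such that the following hold.*

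*(a) The $K$-ary GA with $\mu=1/\gamma$, $n=\lceil10\ln\ell\rceil$ and any $\chi$ finds the maximum within $\ell^{4/3}$ evaluations with probability $1-o(1)$.*

*(b) For all $n$, $\chi$, $\mu$ and $t$ with $nt\le\exp(\ell^{1/5})$, the $K'$-ary GA finds the maximum in its first $t$ generations with probability at most $2\exp(-\ell^{1/5})$.*

**Proof.** Fix $z_0$ and define $D$ as before. Put $R=\lceil\ell^{1/4}\rceil$, $m=5R$ and $B=\{x:D(x)\le R+1\}$.

Build a walk $z_0,\dots,z_m$ in which each new point neither equals nor clashes with an earlier one. If $K'<K$, also require that it is not a $K'$-neighbor of an earlier one. The first requirement excludes $O(m\ell^{1/3})$ choices. The second excludes at most $\Delta'+m\ell^{2/3}$, because the current point does not clash with its predecessors. By (1), at least $\Delta/4$ choices remain at each step. By Lemma 2.3(b), the number of possible endpoints is at least

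$$\frac{(\Delta/4)^m}{(2mK)^m\gamma^{m/2}}=\ell^{(5/4-o(1))R}.$$

For the parameters in (a), at most $\ell^{7/3}|B|\le\ell^{(1+o(1))R}$ points are unsafe. Choose a walk with a safe end, and define $Z$ and $H$ as before.

Call a position of the $K'$-ary strings *free* if every $z\in Z$ with $D(z)<R$ agrees there with $z_0$. All but $O(\sqrt\ell)$ positions are free. Let $s=1$ if $K'>K$, and let $s=2$ if $K'<K$. For each $z\in Z$ with $D(z)<R$, choose $20m$ *baits*: points outside $H$ obtained from $z$ by changing $s$ free positions. For $s=2$ this is possible because there are $\Omega(\ell^2)$ candidates and $|H|=O(\ell^{5/4})$. For $s=1$ there are $\Delta'-O(\sqrt\ell)$ candidates, of which at most $\Delta+m\ell^{2/3}$ lie in $H$.

Let $T\subseteq B$ be the set of all baits. Call the $O(\sqrt\ell)$ points of $Z\cup T$ *special* and the others *ordinary*. Rank the points as follows, from least fit to fittest.

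1. The ordinary points with $D<R$, in order of increasing $D$.
2. The other ordinary points, in the order of the $z_m$-funnel.
3. The points $z_m,\dots,z_1$.
4. The baits, in order of increasing $D$.
5. The point $z_0$.

By Lemma 2.1 it suffices to consider the two chains.

*Proof of (a).* Three kinds of failure each have probability $o(1)$ within $\ell^{4/3}$ evaluations. The first is a generation with no copy of its parent, which has probability at most $(2/3)^n\le\ell^{-4}$ per generation. The second is sampling $B$ no later than the generation in which $Z$ is first sampled, which is unlikely because $z_m$ is safe. The third is sampling a bait from a point of $Z$. Since baits lie outside $H$, this has total probability at most $\ell^{4/3}|T|\Delta^{-2}=O(\ell^{-1/6})$.

At $d$-distance $k$ from $z_m$, a mutant is nearer to $z_m$ with probability at least $k/(e\Delta)$. A mutant of $z_i$ equals $z_{i-1}$ with probability at least $1/(e\Delta)$. The expected number of evaluations until success or failure is therefore at most

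$$n+\sum_{k=1}^\gamma\Bigl(n+\frac{e\Delta}k\Bigr)+m(n+e\Delta)=O(\ell^{5/4}).$$

Markov's inequality gives (a).

*Proof of (b).* Demote $z_0$ as before, and keep the notation $p$, $P$ and $\nu$. Then $p(y)=p_0q^{d'(x,y)}$, where

$$p_0=(1-\mu)^{\gamma'},\qquad q=\frac{\mu}{(K'-1)(1-\mu)}\le1.$$

If $\nu\ge R$, every sample equals $z_0$ with probability at most $e^{-R}$, and we are done. Assume $\nu<R$. Since $1-p_0\ge\min(1,\nu)/2$, both $\mu$ and $q$ are $O(\ell^{-3/4})(1-p_0)$.

Put $V(x)=2^{-\min(D(x),R)}$. On the ordinary points, and also on $T$, this function is nonincreasing in fitness.

Fix $\min(D(x),R)$ positions in which $x$ differs from $z_0$. If $k$ of them mutate, then $V$ grows by a factor of at most $2^k$. The event $k\ge1$ thus contributes at most $2((1+\mu)^R-1)V(x)=o(1-p_0)V(x)$ to $E_pV$. If $k=0$ and $D(x)<R$, any change at least halves $V$. So $E_pV\le2V(x)$ always, and

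$$E_p[V\mid r\ge1]\le\bigl(\tfrac12+o(1)\bigr)V(x)\qquad\text{if }D(x)<R. \tag{8}$$

In particular $E_PV\le2n2^{-R}$ when $D(x)\ge R$. The initial state obeys the same bound in expectation.

We claim that every special $x$ with $D(x)<R$ satisfies

$$\sum_{y\text{ fitter than }x}P(y)\bigl(V(y)-V(x)\bigr)\le0. \tag{9}$$

This is clear if $x\in T$. If $x\in Z$, let $U$ be the set of its own baits. They contribute at most $-P(U)V(x)/2$. Any $y$ in the sum with $V(y)>V(x)$ is less fit than all of $U$. If it lies at distance $k$ from $x$, Lemma 2.2(a) gives

$$P(y)V(y)\le P(U)V(x)\,\frac{2^kq^{k-s}}{20m}.$$

The $m$ other points of $Z$ have $k\ge s$, so together they contribute at most $P(U)V(x)/5$. The baits of other points have $k\ge s+1$, because baits use free positions. They contribute $O(mq)P(U)V(x)=o(1)P(U)V(x)$. This proves (9).

*Case 1.* $np_0\ge2\ell^{1/5}$.

Kill the chain, and set $V=0$, if it starts in $B$ or ever moves to a less fit point. Such a move requires a generation without a copy of its parent. So the probability of killing is at most $n|B|/N+te^{-np_0}\le(1+o(1))\exp(-\ell^{1/5})$. The surviving chain never visits an ordinary point with $D<R$. By (9), $V$ does not increase in expectation at any state with $D<R$ that it does visit.

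*Case 2.* $np_0<2\ell^{1/5}$.

Now

$$n\sum_{y\text{ special},\ y\ne x}p(y)2^{d'(x,y)}\le2np_0q\,|Z\cup T|=O(\ell^{-1/20})(1-p_0). \tag{10}$$

Let $D(x)<R$. If all $n$ mutants are ordinary, then $V$ at the next state is at most $V$ at the first mutant. For ordinary $x$, (8) and (10) therefore give

$$E_PV\le E_pV+o(1-p_0)V(x)\le V(x).$$

For special $x$, a move to a less fit point requires that no mutant equals $x$. Condition on this event. By (10), all mutants are then ordinary with probability $1-o(1)$, in which case the move is to a less fit point. Again by (10), special mutants contribute $o(1)V(x)$ to the conditional mean of $V$. By (8), the moves to less fit points therefore make a nonpositive total contribution to $E_PV-V(x)$. Adding (9) gives $E_PV\le V(x)$.

In both cases the mean of $V$ is at most $2nt2^{-R}$ throughout the first $t$ generations. Also $p(z_0)\le\mu^{D(x)}\le V(x)$. So the surviving chain samples $z_0$ with probability at most $n/N+2(nt)^22^{-R}=o(\exp(-\ell^{1/5}))$. This proves (b). □

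The assumption $K'<K$ entered these proofs only through the fact that at most two thirds of the $K$-neighbors of any point are $K'$-neighbors. Both theorems therefore also hold for two codings of equal cardinality with that property. This includes the standard binary code and the reflected Gray code, in either order, since they share just one neighbor at each point.

It remains to ask whether the restriction to one-to-one codings matters. It does: once redundancy is allowed, there is an exact exchange between cardinality and mutation rate. The proof uses the syndrome map of the Hamming code. Error-control codes were proposed as redundant representations by Fonseca and Correia (2005).

**Theorem 3.3.** *Fix a $K$-ary coding of $S$ with $\gamma\ge2$ and an integer $h\ge1$. There is a map from the $K'$-ary strings of length $(K-1)\gamma+h(\gamma-1)$ onto $S$ with the following property. Suppose that the $K$-ary rate $\mu$ and the $K'$-ary rate $\mu'$ satisfy*

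$$1-\frac{K\mu}{K-1}=\Bigl(1-\frac{K'\mu'}{K'-1}\Bigr)^{K/2}.$$

*Then, for all $f$, $n$, $\chi$ and $t$, the two GAs can be coupled to evaluate the same points for $t$ generations, except with probability $2\chi Knt/h$.*

**Proof.** Represent each $K$-ary digit by a block of $K-1$ positions labeled $1,\dots,K-1$. Decode a block as the exclusive or of the labels of the positions that hold odd symbols. Put $h$ unused positions between consecutive blocks. A uniform string then decodes to a uniform point.

Mutation changes the parity at each position independently with probability $K'\mu'/(2(K'-1))$, whatever the symbol there. So each decoded digit is translated by an independent random digit. Every nontrivial Walsh character equals $-1$ on exactly $K/2$ labels. Its mean on this random digit is therefore $(1-K'\mu'/(K'-1))^{K/2}$. For $K$-ary mutation the corresponding mean is $1-K\mu/(K-1)$, so the two mutation laws agree.

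Selection depends only on the decoded points. A crossover point falls inside a block with probability at most $2K/h$. Otherwise it falls in a uniformly chosen gap and acts as $K$-ary one-point crossover. A union bound over the $nt$ offspring completes the proof. □

## 4. Summary

We have shown that no power of 2 alphabet can stand in for another when codings are one-to-one. Every recoding loses some problem that was solvable in polynomial time, and on that problem no population size, crossover rate or schedule of mutation rates beats blind sampling by more than a factor $N^{o(1)}$. A stretched exponential gap persists when the successful GA uses the customary mutation rate. Thus the trade-off between cardinality and mutation rate found in worst-case bounds has no counterpart for individual problems. With a redundant coding such a counterpart exists, and Theorem 3.3 gives it explicitly.

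Our functions are built for the purpose and depend on the rival coding, so the results do not say which alphabet is better on a typical application. They are also steep: $\log_2f$ is an integer of $O(\ell)$ bits. This steepness is what makes crossover ineffective under proportional selection. We have not proved the separations for polynomially bounded fitness values or for tournament selection, and both questions remain open.
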